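# On the Convergence of Successive Projections for Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Dennis and Steihaug (1985) on successive projections for linear least squares. The columns of the matrix are covered by possibly overlapping groups, each of full column rank, and the groups are visited cyclically with fixed relaxation factors in $(0,2)$. The theorem says that the iterates converge to a least-squares solution from every starting point, whatever the rank of the matrix. Our proof minimizes the residual over the affine hull of the iterates and shows that the minimizer is their limit. It needs only the expansion of a square and the existence of a nearest point in an affine subspace.

## 1. Introduction

Our aim is to prove Theorem 2.1 of Dennis and Steihaug (1985) in full and from first principles. That theorem concerns a group Gauss-Seidel iteration for least squares which extends one of Elfving (1980). Their local theorem on the inexact Gauss-Newton method is independent of it and is not treated here.

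It is easy to see that the steps of the iteration tend to zero. The difficulty is that small steps do not by themselves imply convergence. When the matrix is rank deficient, a bound on the residual does not even bound the iterates.

We get around this by choosing the limit in advance. Among all affine combinations of the iterates, take one with the smallest residual. A sweep through the groups turns it into another such combination, and so cannot improve it. It is therefore a solution, and the sweep leaves it fixed. It follows that the error at any stage is one fixed linear combination of the next few steps, and these tend to zero.

Two unit columns at an angle $0<\theta<\pi/2$, taken one at a time without relaxation, show what to expect. Every sweep after the first multiplies the error by $\cos^2\theta$, so that
$$x^*-x^k=\frac{x^{k+1}-x^k}{\sin^2\theta},\qquad k\ge1 .$$
The solution lies on the line through two successive iterates, although not between them. Our proof obtains a relation of this kind in general, without computing its coefficients.

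The earlier arguments known to us go through the convergence theory of matrix powers or through a contraction estimate. Dennis and Steihaug duplicate the shared columns, identify the iteration with group SOR on the enlarged normal equations, and appeal to a theorem of Keller (1965) on semidefinite splittings. Dax (1990) treats singular systems by combining descent with the Jordan form of the iteration matrix.

The shortest of these routes adapts the argument of Tanabe (1971) for row projections. After establishing descent, one subtracts the optimal residual and restricts a product of relaxed projectors to the range of the matrix. One then shows by compactness that the restriction has norm less than one, bounds the corrections by a geometric series, and passes to the limit to verify optimality. Park (2026, Lemma 3.2) makes a similar passage from contraction to summable steps in a more general setting. Kakutani's argument for products of projections, given in Netyanun and Solmon (2006), replaces the contraction by an orthogonal decomposition. Applied here, it gives convergence of the residuals, and a further argument is needed for the iterates. In our proof, a single minimization supplies both the limit and its optimality. No iteration matrix, invariant decomposition, or contraction factor appears.

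The ingredients have precedents. The descent identity (2.3) is classical, and Dennis and Steihaug use a form of it in their stopping test. Minimizing a norm over the convex hull of an orbit is the device of Birkhoff (1939) and Riesz (1941) for the mean ergodic theorem, and our argument is an affine counterpart of theirs. Writing the limit as an affine combination of consecutive iterates is the basis of polynomial extrapolation; see Cabay and Jackson (1976) and Brezinski and Redivo-Zaglia (2013). Closest to our choice of $x^*$, Rieger (2022) and Hegland and Rieger (2023) accelerate Kaczmarz's method by minimizing the error over affine hulls of iterates, and the latter obtain finite termination. What we add is the use of such a minimizer to prove convergence of the unaccelerated iteration. We have not seen this done before.

Section 2 states the algorithm and contains the whole proof. Section 3 shows that the same argument also yields a linear rate and the result of Keller on which the original proof rests.

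## 2. The Convergence Theorem for the Linear Least-Squares Problem

Let $A$ be a real $m\times n$ matrix and let $b\in\mathbf R^m$. All norms are Euclidean. The problem is
$$\min_{x\in\mathbf R^n}\|Ax-b\|, \tag{2.1}$$
and its solutions are the solutions of the normal equations $A^T(Ax-b)=0$.

Let $A_1,\dots,A_g$ be groups of columns of $A$, with every column in at least one group. We write $A_i=AE_i$, where $E_i$ consists of the corresponding columns of the identity. Given $x^0$ and $r^0=Ax^0-b$, sweep number $k=0,1,\dots$ performs, for $i=1,\dots,g$ in turn,
$$
\begin{aligned}
s_i^k&=-(A_i^TA_i)^{-1}A_i^T\,r^{k+(i-1)/g},\\
r^{k+i/g}&=r^{k+(i-1)/g}+\omega_iA_is_i^k,\\
x^{k+i/g}&=x^{k+(i-1)/g}+\omega_iE_is_i^k .
\end{aligned}\tag{2.2}
$$
Dennis and Steihaug assemble the starting point from arbitrary group vectors as $x^0=\sum_iE_ix_i^0$, so an arbitrary $x^0$ covers all their choices.

Since $AE_i=A_i$, the relation $r=Ax-b$ holds throughout. Each update is therefore an affine function of $x$, and so is the whole sweep, which we write as $x^{k+1}=S(x^k)$. In particular, $S(\sum_jc_jy_j)=\sum_jc_jS(y_j)$ for every finite sum with $\sum_jc_j=1$.

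**Theorem 2.1** (Dennis and Steihaug). *Suppose that the groups cover the columns of $A$, that each $A_i$ has full column rank, and that $0<\omega_i<2$ for $i=1,\dots,g$. Then, for every $x^0\in\mathbf R^n$, the sequence $\{x^k\}$ defined by (2.2) converges to a solution of (2.1).*

**Proof:** We first show that the steps tend to zero. Since $A_i^Tr^{k+(i-1)/g}=-A_i^TA_is_i^k$, expanding the square gives, from any starting point,
$$\|r^{k+i/g}\|^2=\|r^{k+(i-1)/g}\|^2-\omega_i(2-\omega_i)\,\|A_is_i^k\|^2 . \tag{2.3}$$
The residual norms are nonincreasing, hence convergent, and so $A_is_i^k\to0$. By full column rank $s_i^k\to0$, and thus $x^{k+1}-x^k\to0$.

Let $H$ be the affine hull of $x^0,x^1,\dots$, that is, the set of their finite linear combinations with coefficients summing to one. The affine subspace $AH-b$ of $\mathbf R^m$ has a point nearest to the origin. Hence $\|Ax-b\|$ attains its minimum over $H$ at some point
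$$x^*=\sum_{j=0}^pc_jx^j,\qquad \sum_{j=0}^pc_j=1. \tag{2.4}$$

The point $S(x^*)=\sum_jc_jx^{j+1}$ also lies in $H$, so a sweep started at $x^*$ cannot reduce the residual norm. By (2.3) and full column rank, every correction in that sweep is zero. Thus $S(x^*)=x^*$, and $A_i^T(Ax^*-b)=0$ for every $i$. Because the groups cover the columns, $x^*$ solves (2.1).

Finally, apply $S$ to (2.4) $k$ times to get $x^*=\sum_jc_jx^{k+j}$. Then
$$x^*-x^k=\sum_{j=0}^pc_j\,(x^{k+j}-x^k)\longrightarrow0, \tag{2.5}$$
since each $x^{k+j}-x^k$ is a sum of at most $p$ steps that tend to zero. ∎

The intermediate points $x^{k+i/g}$ have the same limit, because $s_i^k\to0$. We made no assumption on the rank of $A$, on the consistency of $Ax=b$, or on the overlap between groups. The original assumption $m\ge n$ was not used.

## 3. The Linear Rate and Semidefinite Splittings

Nothing in this section is needed for Theorem 2.1, and both results are known. We include them to show that the shorter argument still delivers what the longer ones do. The first is the linear rate that comes with a contraction proof.

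**Corollary 3.1.** *Under the hypotheses of Theorem 2.1, for each $x^0$ there are constants $C$ and $0<q<1$ such that $\|x^k-x^*\|\le Cq^k$ for all $k$.*

**Proof:** We may assume $p\ge1$ in (2.4) by appending a zero coefficient. By the normal equations,
$$\delta_k:=\|A(x^k-x^*)\|^2=\|r^k\|^2-\|Ax^*-b\|^2 .$$
By (2.5) and full column rank, $x^*-x^k$ is a linear function, the same for every $k$, of the vectors $A_is_i^l$ with $1\le i\le g$ and $k\le l<k+p$. Summing (2.3) over these indices, we find a constant $K$, independent of $k$, with
$$\|x^k-x^*\|^2\le K(\delta_k-\delta_{k+p}).$$
Enlarge $K$ so that $L=K\|A\|^2>1$. Then $\delta_k\le L(\delta_k-\delta_{k+p})$, which is to say $\delta_{k+p}\le(1-1/L)\delta_k$. Since $\{\delta_k\}$ is nonincreasing,
$$\|x^k-x^*\|^2\le K\delta_k\le K\delta_0\,(1-1/L)^{\lfloor k/p\rfloor}.\qquad ∎$$

The second result is the part of Keller's theory that Dennis and Steihaug quote as their Lemma 2.2.

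**Theorem 3.2** (Keller). *Let $G$ be real, symmetric, and positive semidefinite, and suppose that $Gx=f$ has a solution. Let $N$ be real and nonsingular, with $P=N+N^T-G$ positive definite. Then, for every $x^0$, the iteration $x^{k+1}=x^k+N^{-1}(f-Gx^k)$ converges to a solution of $Gx=f$.*

**Proof:** Write $G=B^TB$ and choose $z$ with $Gz=f$. The iteration map is now $S(x)=x+d$, where $Nd=f-Gx$, and it is affine. Expanding the square gives
$$\|B(S(x)-z)\|^2=\|B(x-z)\|^2-d^TPd. \tag{3.1}$$
Since $P$ is positive definite, $x^{k+1}-x^k\to0$.

Let $x^*$ minimize $\|B(x-z)\|$ over the affine hull of the iterates, and write it as in (2.4). The point $S(x^*)$ lies in that hull, so (3.1) forces $d=0$ at $x^*$. Hence $Gx^*=f$ and $S(x^*)=x^*$, and (2.5) follows as before. ∎
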